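\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\sr}{^\star}
\newcommand{\inv}{^{-1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\newcommand{\eop}{\hfill$\square$}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Learning Time of\\ Identification-Based Internal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

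\begin{abstract}
We ask for how long the regulation error must exceed a tolerance $\vep$ while a regulator learns its internal model. The plants are multivariable minimum-phase normal forms with locally exponentially stable zero dynamics and an approximately known input matrix. The unknown exosystem moves, without equilibria, in a manifold of dimension $d\ge2$ that is embedded by a Luenberger filter of the steady-state input. The exosystem and this input are of class $C^\alpha$, with $\alpha>(d+1)/2$, and measurements are noise-free. We construct an error-feedback regulator with fixed feedback gains and growing memory that achieves asymptotic regulation without a parametric model or an excitation condition. The total time its error spends above $\vep$ is $O(\vep^{-(d-1)/\alpha})$, for all $\vep$ at once and also for chaotic exosystems. This order is optimal in the worst case. For $d$ harmonic oscillators with badly approximable frequencies, every regulator that keeps the loop bounded and has finite gain over short horizons needs that long under some small $C^\alpha$ perturbation, even if it knows the nominal model and measures all states.
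\end{abstract}

\section{Introduction}
This paper is about the transient of adaptive output regulation. The plant is the multivariable normal form
\begin{equation}\label{plant}
\dot z=f(w,z,x),\qquad \dot x=Ax+B\big(q(w,z,x)+b(w,z,x)u\big),\qquad y=Cx,
\end{equation}
where $u,y\in\R^{n_y}$, $x=\col(y,\dot y,\dots,y^{(r-1)})$, and $(A,B,C)$ is the corresponding chain of integrators. The signal $w$ solves the exosystem
\begin{equation}\label{exo}
\dot w=s(w)
\end{equation}
in a compact set $W\subset\R^{n_w}$ that is invariant in both time directions. Only $y$ is measured, and $s$, $f$, $q$ and $b$ are unknown.

To keep $y$ at zero a regulator has to generate a steady-state input $u\sr(w)$, and so it needs a model of that input \cite{FW,MPI}. Bin, Bernard and Marconi \cite{BBM} proposed to obtain the model by closed-loop system identification. They bound the asymptotic error by the prediction error of the best element of a finite-dimensional model set. In their simulations, enlarging the model set lowers the steady-state error and lengthens the transient. This raises a basic question: which part of this trade-off is due to the particular identifier, and which part binds every regulator?

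We measure the transient by the \emph{learning time}
\begin{equation}\label{T}
\cT(\vep):=\meas\{t\ge0 : |y(t)|>\vep\}.
\end{equation}
We count the total time above $\vep$, rather than the last such time, because an orbit may reach a new part of $W$ arbitrarily late. When $\dot y$ is bounded, asymptotic regulation is equivalent to finiteness of $\cT(\vep)$ for all $\vep>0$. The function $\cT$ also determines every cost $\int_0^\infty|y|^p\,dt$.

We show that, under the smoothness and embedding assumptions of Section~\ref{sec:frame}, for exosystems without equilibria and with exact measurements, the best worst-case learning time has order
\[
\vep^{-(d-1)/\alpha}.
\]
Here $d\ge2$ is the dimension of the exosystem and $\alpha>(d+1)/2$ is the smoothness of the data. The upper bound holds for all such exosystems. The lower bound holds for those whose orbits spread quickly, and it applies to all bounded regulators that have finite gain over short horizons.

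Section~\ref{sec:frame} gives the assumptions and discusses earlier work. Section~\ref{sec:reg} constructs the regulator, Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} gives two examples. The proofs are in Sections~\ref{sec:pf1} and~\ref{sec:pf2} and in the Appendix.

\emph{Notation:} $\sat_M$ is the projection onto the closed Euclidean ball of radius $M$. $H^S$ is the $L^2$ Sobolev space of order $S$, and $\|\cdot\|_{C^\alpha}$ is the supremum of the derivatives of order at most $\alpha$. For $\phi$ in a Hilbert space, $\phi\phi^*$ is the operator $\langle\phi,\cdot\rangle\phi$. We write $X\lesssim Y$ if $X\le cY$ with $c$ independent of time, $\vep$, the gain $\ell$, the initial condition, and the perturbation $g$ introduced below. Constants that may also depend on $\ell$ are denoted by $c_\ell$ and may change from line to line.

\section{The Framework}\label{sec:frame}

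\subsection{Standing Assumptions}
\noindent\textbf{A1)} \emph{The maps $f$, $q$ and $b$ are locally Lipschitz.}

\smallskip\noindent\textbf{A2)} \emph{There is a $C^1$ map $\pi$ with $L_s\pi(w)=f(w,\pi(w),0)$ on $W$. Uniformly in $w(0)\in W$, the error $\tilde z:=z-\pi(w)$ is input-to-state stable with respect to $x$, and $\tilde z=0$ is locally exponentially stable when $x=0$.}

\smallskip\noindent\textbf{A3)} \emph{A nonsingular matrix $\mathbf b$ and a number $\mu\in(0,1)$ are known such that $|(b-\mathbf b)\mathbf b\inv|\le1-\mu$ everywhere.}

\smallskip
Apart from exponential stability, these conditions are implied by those of \cite{BBM}. Taking $\mathbf bu$ as the input, we assume $\mathbf b=I$. Then $|b|\le2$, $|b\inv|\le1/\mu$ and $b+b^\top\succeq2\mu I$. The steady-state input is
\[
u\sr(w):=-b(w,\pi(w),0)\inv q(w,\pi(w),0).
\]

Throughout, $\alpha\ge2$ is an integer, and $s$ and $u\sr$ agree on $W$ with compactly supported $C^\alpha$ maps on $\R^{n_w}$, denoted by the same symbols. Let $\Phi^t$ be the flow of $s$. By Gronwall's lemma there is $\bar a\ge0$ such that $\|g\circ\Phi^{-t}\|_{C^\alpha}\lesssim\ee^{\bar at}\|g\|_{C^\alpha}$ for $t\ge0$. Take $F\in\R^{n\times n}$ with spectrum in $\{\operatorname{Re}<-\bar a\}$ and $G\in\R^{n\times n_y}$. The Luenberger map
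\begin{equation}\label{tau}
\tau(w):=\int_0^\infty\ee^{Ft}Gu\sr(\Phi^{-t}(w))\,dt
\end{equation}
satisfies $L_s\tau=F\tau+Gu\sr$, and $u\sr\mapsto\tau$ is a bounded linear map in the $C^\alpha$ norm.

\smallskip\noindent\textbf{A4)} \emph{$W$ lies in a $d$-dimensional $C^\alpha$ submanifold $\cM$ of $\R^{n_w}$. The map $\tau$ is injective on $W$, and its differential is injective on $T_w\cM$ for every $w\in W$.}

\begin{remark}
One may take $\cM=\R^{n_w}$, or $\cM=W$ when $W$ is a manifold. Assumption A4 is an observability condition. Suppose that the data are smooth and that $O:=\col(u\sr,\dots,L_s^{k-1}u\sr)$ has the injectivity properties in A4. On a compact manifold this is generic for $k=2d+1$ \cite{Takens}. Take $F=-\gamma\diag(I,2I,\dots,kI)$ and $G=\gamma\col(I,\dots,I)$. Integration by parts shows that the $i$th block of $\tau$ is $\sum_{j<k}(-\gamma)^{-j}i^{-j-1}L_s^ju\sr$, up to a term of order $\gamma^{-k}$ in $C^1$. Inverting a Vandermonde matrix shows that A4 holds for large $\gamma$; compare \cite{Andrieu}.
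\end{remark}

To compare regulators in the worst case, we let the plant vary. The \emph{plant perturbed by $g$} is \eqref{plant} with $u$ replaced by $u-g(w)$, where $g\in C^\alpha$. Its steady-state input is $u\sr+g$.

Some restriction on the regulator is also needed, because discontinuous feedback can cancel a bounded disturbance without predicting it. We only limit the reaction to the most recent measurements.

\begin{definition}\label{def:gain}
A regulator is a causal map from a measured signal $Y$ to $u$. It has \emph{finite short-time gain} if there are $h_0,L>0$ such that, whenever $Y=Y'$ on an interval $[0,t_0]$, the corresponding inputs satisfy
\[
|u(t)-u'(t)|\le L\sup_{[t_0,t]}|Y-Y'|\qquad\text{for } t\in[t_0,t_0+h_0].
\]
\end{definition}

This covers regulators given by Lipschitz differential equations with a Lipschitz output map. It also covers arbitrary causal maps acting on delayed measurements. Memory and the processing of older data are unrestricted.

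\subsection{Previous Approaches}
Marconi, Praly and Isidori \cite{MPI} proved that, for suitable $(F,G)$, one has $u\sr=\gamma\circ\tau$ with $\gamma$ continuous. In \cite{BBM}, $\gamma$ is estimated from samples of $(\eta,u)$, where $\dot\eta=F\eta+Gu$, and the estimate feeds an extended observer of the type of \cite{FK}. Asymptotic regulation is guaranteed when the model set contains an exact model. The required observer gain depends on the identifier, and the choice of the sampling clock is left open.

Gaussian process identifiers are used in \cite{GBM,HGWB}. Both designs keep a data set of fixed size and obtain a nonzero ultimate bound. The learning scheme of \cite{WGCB} achieves exact regulation when the steady-state input has a finite-dimensional linear generator. Repetitive control \cite{Hara} uses infinite-dimensional memory for signals of known period. Kernel gradient laws give asymptotic tracking when the argument of the unknown function is measured \cite{BTS}. On the negative side, there are problems in which no smooth finite-dimensional regulator is robust to small continuous perturbations \cite{BAM}. None of these works determines the order of \eqref{T} for an unknown nonlinear exosystem, and we know of no other that does.

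\subsection{Contribution of the Paper}
We keep the architecture of \cite{BBM}: a Luenberger filter, a clock, and a least-squares identifier fed by proxies of unmeasured signals. Three changes lead to the optimal learning time.

First, the proxy of $u\sr$ is built so that its error is a fixed fraction of the current prediction error. Second, each datum is weighted by the inverse of the identifier's own recent uncertainty. Together these let one feedback gain serve at every accuracy. Third, the clock ticks when the filter state crosses a grid, and a whole waveform is predicted at each tick. The regression then takes place on Poincar\'e sections of the unknown exosystem, which replaces $d$ by $d-1$.

Several ingredients are borrowed. The stabilizer is a saturated high-gain design \cite{OK}, and the proxy resembles derivative-type learning control \cite{Arimoto}. The covariance update is a form of Shor's space dilation \cite{Shor}; related weights appear in \cite{He}. The signal $\varrho$ below is a dynamic normalization as in robust adaptive control \cite{IS}. Level-crossing sampling is studied in \cite{AB}. Log-determinant counting is standard for kernel bandits \cite{SKKS,VKP}, and the extra decay obtained from an energy inequality has an analogue in greedy interpolation \cite{WSH}. The lower bound adapts the disjoint-bump construction of nonparametric estimation.

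\section{The Regulator}\label{sec:reg}
The continuous-time part of the regulator is
\begin{equation}\label{reg}
\dot{\hat x}=A\hat x+\Lambda(\ell^2)H(y-C\hat x),\qquad \dot\eta=F\eta+Gu,\qquad u=\sat_{M_0}(v)-\sat_M(\ell K\hat x),
\end{equation}
where $v(t)$ is the identifier's prediction of $u\sr(w(t))$.

\subsection{The Stabilizing Action}
Let $M_0>\max_W|u\sr|$ and $\Lambda(L):=\diag(LI,\dots,L^rI)$, and choose $H=\col(H_1I,\dots,H_rI)$ with $A-HC$ Hurwitz. Let $K:=(k_1I\ \cdots\ k_{r-1}I\ \ I)$, where $X^{r-1}+k_{r-1}X^{r-2}+\dots+k_1$ is a Hurwitz polynomial. Then $x$ is the output of a stable linear filter driven by $\sigma:=Kx$. The proxy of $u\sr$ is
\begin{equation}\label{proxy}
\hat u:=\sat_{M_0}(v)-\frac{\mu}{20}\,(\dot\sigma+\mu\ell\sigma).
\end{equation}
It is computed by differentiating the recorded output $r$ times. It affects the control only after a delay.

\subsection{The Clock Subsystem}
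Fix $h,\delta>0$. Each window $[2kh,(2k+1)h]$, $k\ge0$, contains one tick $t_k$, which carries a label.

For the \emph{periodic clock}, $t_k=2kh$ and the label is $0$.

For the \emph{level-crossing clock}, let $\eta_i$ be the coordinate of $\eta$ whose increment over the window is largest in modulus. Let $l\delta$, $l\in\mathbb Z$, lie between the two end values of $\eta_i$. Take the least such $i$ and $l$. Then $t_k$ is the first time in the window at which $\eta_i=l\delta$, and the label is $(i,l)$. If no such $l$ exists, $t_k=2kh$ and the label is $0$.

In both cases $h\le t_{k+1}-t_k\le3h$. Tick $k$ may be used for prediction on
\[
I_k:=[\bar t_k,\bar t_k+3h),\qquad \bar t_k:=t_k+2h .
\]
These intervals cover $[\bar t_0,\infty)$. We set $v=0$ before $\bar t_0$.

\subsection{The Identifier}
Let $\mathcal K$ be the Mat\'ern kernel on $\R^n$ of smoothness $\nu>1$, normalized by $\mathcal K(\xi,\xi)=1$. Its reproducing kernel Hilbert space is $H^{\nu+n/2}(\R^n)$ with an equivalent norm \cite{Wendland}. Since $\nu>1$, the map $\xi\mapsto\mathcal K(\cdot,\xi)$ is Lipschitz into this space. Let $\cH$ be the orthogonal sum of one copy of the space for each label. The \emph{feature} $\phi_k\in\cH$ is $\mathcal K(\cdot,\eta(t_k))$, placed in the copy with the label of $t_k$.

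The identifier stores a parameter $\theta(\lambda)\in\cH^{n_y}$ for each horizon $\lambda\in[2h,5h)$, a positive operator $P$ on $\cH$, and a scalar $\varrho$. Initially $\theta=0$, $P=I$ and $\varrho=1$. Put
\[
\mu_1:=\mu^2/400,\qquad \kappa:=\mu_1/16,
\]
and let $a>0$ satisfy $\ee^{6ah}\le2$. The rules are as follows.

\begin{enumerate}
\item[R1)] Between jumps, $\dot\varrho=-2a\varrho$. At time $\bar t_k$ compute $p_k:=\langle\phi_k,P\phi_k\rangle$. If $2p_k>\varrho$, the tick is called \emph{novel} and $\varrho^+=8p_k$.
\item[R2)] The tick in use at time $t$ is denoted by $j=j(t)$. It is the latest novel $k$ with $\bar t_k\le t$, provided that this tick exists and $t\in I_k$. Otherwise it is the latest $k$ with $\bar t_k\le t$.
\item[R3)] At time $t$, with $\lambda=t-t_j$,
\begin{equation}\label{upd}
v(t)=\langle\theta(\lambda),\phi_j\rangle,\qquad
\theta(\lambda)^+=\theta(\lambda)+\frac{\hat u(t)-v(t)}{\varrho(t)}\otimes P\phi_j .
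\end{equation}
\item[R4)] A novel tick $k$ is \emph{completed} if it is in use throughout $I_k$. At the end of $I_k$, and before any simultaneous application of R1, one then sets
\begin{equation}\label{Pupd}
(P^+)\inv=P\inv+\frac{\kappa}{p_k}\,\phi_k\phi_k^* .
\end{equation}
\end{enumerate}

Unrolling \eqref{upd} gives the finite sum
\begin{equation}\label{vsum}
v(t)=\sum_{i<j:\ j(t_i+\lambda)=i}\frac{\langle P(t_i+\lambda)\phi_i,\phi_j\rangle}{\varrho(t_i+\lambda)}\,(\hat u-v)(t_i+\lambda),
\end{equation}
whose coefficients are computed from finite kernel matrices. The ticks with $\bar t_k\le t$ are determined by $\eta$ on $[0,t-h]$, and $t_i+\lambda\le t-h$ for $i<j$. Thus $v(t)$ depends only on $y$ on $[0,t-h]$. The closed loop is therefore well posed in the Carath\'eodory sense, by steps of length $h$. The other term of $u$ in \eqref{reg} is a Lipschitz function of a linear filter of $y$. Hence the regulator has finite short-time gain with $h_0=h$.

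The operator $P$ is nonincreasing, $\varrho$ jumps only upwards, and $\varrho$ loses at most a factor $2$ over a time $3h$. This gives three facts used below.
\begin{enumerate}
\item[F1)] $\ee^{-2at}/\varrho(t)$ is a nonincreasing step function equal to $1$ at $t=0$.
\item[F2)] $\langle\phi_j,P\phi_j\rangle\le\varrho$ for the tick in use, because $\varrho\ge2p_j$ just after $\bar t_j$.
\item[F3)] If a novel tick $k$ is completed, then $P$ is constant and $\varrho\le8p_k$ on $I_k$. If it is not, the next novel tick $k'$ has $\bar t_{k'}\in I_k$ and $p_{k'}>2p_k$.
\end{enumerate}

\section{Main Result}\label{sec:main}
Let $d_W\le d$ be such that, for all $\rho\in(0,1]$, $W$ can be covered by $\lesssim\rho^{-d_W}$ balls of radius $\rho$. The value $d_W=d$ is always admissible. We use one of two settings:
\begin{itemize}
\item the level-crossing clock, if $s$ has no zero in $W$, and then $D:=d_W-1$;
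\item the periodic clock, with no condition on equilibria, and then $D:=d_W$.
\end{itemize}

\begin{theorem}\label{thm:up}
Assume A1--A4 and $D>0$. Let $1+D/2<\beta\le\alpha$, where $\beta=\alpha$ is allowed only if $d_W=d$, and put $\nu:=\beta-D/2$. Fix a compact set of initial conditions for $(z,x,\hat x,\eta)$. There exist $M,h,\delta,a,g_0,\ell\sr>0$ such that, for every $\ell\ge\ell\sr$, every $w(0)\in W$ and every perturbation with $\|g\|_{C^\alpha}\le g_0$, the regulator of Section~\ref{sec:reg} has the following properties.
\begin{enumerate}
\item The state $(z,x,\hat x,\eta)$ is bounded by $c_\ell$, and $|u|\le M_0+M$.
\item $|x(t)|\le c_\ell\sqrt{\varrho(t)}$ for all $t$, and $\varrho(t)\to0$. In particular $y(t)\to0$.
\item $\cT(\vep)\le c_\ell\,\vep^{-D/\beta}$ for all $\vep\in(0,1]$.
\end{enumerate}
In particular, if $d\ge2$, $\alpha>(d+1)/2$ and $W$ contains no equilibrium, the level-crossing clock achieves
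\begin{equation}\label{rate}
\cT(\vep)\le c_\ell\,\vep^{-(d-1)/\alpha}.
\end{equation}
\end{theorem}

No parameter of the regulator depends on $\vep$. Once $(F,G)$ is chosen, the plant and the exosystem enter the design only through bounds. No recurrence or persistence of excitation is assumed. The second claim shows that the internal signal $\varrho$ bounds the current error up to a constant.

The converse requires orbits that keep visiting new places.

\begin{definition}\label{def:expl}
Let $D>0$. The exosystem is \emph{$D$-exploring} if there are $c>0$ and a $C^\alpha$ hypersurface $\cS\subset\R^{n_w}$, transverse to $s$ and with $W\cap\cS$ compact, with the following property. For every $N$, some solution starting in $W\cap\cS$ has its first $N$ intersections with $\cS$ at mutual distances at least $cN^{-1/D}$.
\end{definition}

\begin{theorem}\label{thm:low}
Assume A1 and A3, and let the exosystem be $D$-exploring. Fix $g_0>0$ and $(z(0),x(0))$. Consider a regulator with finite short-time gain, which may depend on $(s,f,q,b)$ and may measure $Y=(w,z,x)$. Suppose that it keeps $(z,x,u)$ in one compact set for all $w(0)\in W$ and $\|g\|_{C^\alpha}\le g_0$. Then there is $c>0$ such that, for all small $\vep$,
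\[
\sup_{w(0)\in W,\ \|g\|_{C^\alpha}\le g_0}\cT(\vep)\ \ge\ c\,\vep^{-D/\alpha}.
\]
\end{theorem}

Combining the theorems with $\vep^p\cT(\vep)\le\int_0^\infty|y|^pdt=p\int_0^\infty\rho^{p-1}\cT(\rho)\,d\rho$ gives the following.

\begin{corollary}\label{cor}
Assume A1--A4, $d\ge2$ and $\alpha>(d+1)/2$. Let the exosystem be $(d-1)$-exploring and have no equilibrium in $W$, and let $g_0$ be small. Among the regulators of Theorem~\ref{thm:low}, the optimal order of the worst-case learning time is $\vep^{-(d-1)/\alpha}$, and the regulator of Section~\ref{sec:reg} attains it. Its worst-case cost $\int_0^\infty|y|^pdt$ is finite if $p>(d-1)/\alpha$. If $0<p<(d-1)/\alpha$, that cost is infinite for all those regulators.
\end{corollary}

Thus, for these exosystems, knowing the nominal model and measuring $w$ would not improve the order.

\begin{remark}
The exponent has a geometric reading. One pass along an orbit segment gives information on a tube around it. Accuracy $\vep$ calls for tubes of radius $\vep^{1/\alpha}$, and about $\vep^{-(d-1)/\alpha}$ of them fill $W$. Theorem~\ref{thm:up} says that this count is attained although the data are corrupted by the regulation errors that the identifier itself causes.
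\end{remark}

\section{Examples}\label{sec:ex}
\emph{Harmonic oscillators.} Let $\dot w=Sw$ consist of $d\ge2$ oscillators with frequencies $\omega_i=2^{i/d}$, and let $W=\cM$ be the torus of unit amplitudes. The return map to the section where the last phase vanishes is the rotation by $\omega':=(\omega_i/\omega_d)_{i<d}$. The entries of $\omega'$ and $1$ form a basis of a real number field. Hence $\omega'$ is badly approximable: $\dist(k\omega',\mathbb Z^{d-1})\ge ck^{-1/(d-1)}$ for all $k\ge1$ \cite{Schmidt}. Any frequencies with this property give a $(d-1)$-exploring exosystem.

Take the forced Van der Pol oscillator
\[
\ddot y=-y+a_{\rm v}(1-y^2)\dot y+u-\Gamma w-g(w),
\]
with $(S,\Gamma)$ observable. For $g=0$ we have $u\sr=\Gamma w$, and $\tau(w)=Xw$ on $W$, where $XS=FX+G\Gamma$. If $n=2d$ and $(F,G)$ is controllable, $X$ is invertible \cite{Luen}. Thus A1--A4 hold and Corollary~\ref{cor} applies. With two oscillators and $C^2$ uncertainty, the optimal learning time has order $\vep^{-1/2}$.

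\emph{A chaotic exosystem.} Let $W$ be the suspension of an affine two-branch horseshoe with contraction $\rho_0<1/2$ and expansion $1/\rho_0$. Put $D:=\log4/\log(1/\rho_0)<2$. The horseshoe is covered by $4^k$ squares of side $\rho_0^k$, so $d_W=D+1$ is admissible. The orbit coded by a binary de Bruijn sequence of order $2k$ visits each square exactly once in $4^k$ returns. Distinct squares are $\gtrsim\rho_0^k$ apart, so the exosystem is $D$-exploring. For plants satisfying A1--A4, Theorems~\ref{thm:up} and~\ref{thm:low} show that the infimum of the achievable exponents is exactly $D/\alpha$.

\section{Proof of Theorem \ref{thm:up}}\label{sec:pf1}
By A4, $\tau$ embeds a compact neighborhood of $W$ in $\cM$. Since \eqref{tau} is bounded and linear in $u\sr$, we can take $g_0$ so small that this persists with uniform bounds, and that $|u\sr+g|\le M_0$ on $W$. From now on $q$, $u\sr$ and $\tau$ refer to the perturbed plant. We write
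\[
e:=v-u\sr(w),\qquad\tilde\eta:=\eta-\tau(w),\qquad\tilde x:=\hat x-x .
\]

\subsection{Stability Analysis}
Let $R:=1+\max|\sigma(0)|$. While $|\sigma|\le R$, A2 keeps $(z,x)$ in a compact set that does not depend on $M$, $\ell$ or $v$. On this set
\[
\dot\sigma=\Xi-b\sat_M(\ell K\hat x),\qquad \Xi:=KAx+q+b\sat_{M_0}(v),\qquad|\Xi|\le c_1 ,
\]
for some $c_1>0$. Fix $M:=6c_1/\mu$. Then $\dot\sigma$ and $y^{(r)}$ are bounded independently of $\ell$. The scaled observer error $\tilde x^{\rm s}:=\ell^{2r}\Lambda(\ell^2)\inv\tilde x$ satisfies $|\tilde x|\le|\tilde x^{\rm s}|$ and
\begin{equation}\label{obs}
\dot{\tilde x}^{\rm s}=\ell^2(A-HC)\tilde x^{\rm s}-By^{(r)} .
\end{equation}
Hence $|\tilde x|\lesssim\ell^{-2}$ after a time of order $\ell^{-2}\log\ell$. For large $\ell$, $\sigma$ moves by less than $1$ in that time. Afterwards,
\[
\tfrac{d}{dt}|\sigma|\le2c_1-\mu\min\{M,\ell|\sigma|\},
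\]
which is at most $-c_1$ when $\ell|\sigma|\ge M/2$. Thus $|\sigma|<R$ at all times. Since $F$ is Hurwitz and $u$ is bounded, the first claim follows. Moreover, after a bounded time $\ell|\sigma|\le M/2$ and $\sat_M$ is inactive.

The function $q+bu\sr$ vanishes at $(w,\pi(w),0)$, so
\begin{equation}\label{sig}
\dot\sigma=b(u-u\sr)+R_0,\qquad |R_0|\lesssim|x|+|\tilde z| .
\end{equation}
Along solutions $b\inv$ has a derivative bounded independently of $\ell$. From $\dot{\tilde\eta}=F\tilde\eta+G(u-u\sr)$ and \eqref{sig} we get
\begin{equation}\label{eta}
\tfrac d{dt}\big(\tilde\eta-Gb\inv\sigma\big)=F\big(\tilde\eta-Gb\inv\sigma\big)+O(|x|+|\tilde z|).
\end{equation}
Let $a_0>0$ be smaller than the local decay rate in A2. Define $V_z(w,z):=\sup_{t\ge0}\ee^{a_0t}|\tilde z(t)|$ along the zero dynamics issued from $(w,z)$. Near $\tilde z=0$ the supremum is attained in a fixed bounded interval. There $V_z$ is Lipschitz in $z$ and comparable to $|\tilde z|$, and along the plant
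\begin{equation}\label{Vz}
\dot V_z\le-a_0V_z+O(|x|).
\end{equation}
For large $\ell$, input-to-state stability eventually keeps $\tilde z$ in this neighborhood. By \eqref{eta} and \eqref{Vz} there is therefore $T_0\le c_\ell$ such that
\begin{equation}\label{small}
\sat_M\text{ is inactive and }\ |x|+|\tilde z|+|\tilde\eta|\lesssim1/\ell\qquad\text{for } t\ge T_0 .
\end{equation}
By \eqref{vsum} and F1, $v$ is bounded by $c_\ell$ on $[0,T_0+6h]$. This interval contributes only a term $c_\ell$ to the estimates below.

\subsection{Contraction of the Proxy}
Take $a$ smaller than $a_0$ and than the decay rates of $F$ and of the filter $\sigma\mapsto x$. For $T\ge0$ let $\|\psi\|_T^2:=\int_0^T\ee^{2at}|\psi|^2dt$, with inner product $\langle\cdot,\cdot\rangle_T$.

\begin{lemma}\label{lem:proxy}
For large $\ell$ and all $T\ge0$,
\begin{gather}
\|\hat u-u\sr\|_T\le(1-\mu_1)\|e\|_T+c_\ell,\label{contr}\\
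\|x\|_T^2+\|\dot x\|_T^2\lesssim\|e\|_T^2+c_\ell,\qquad
\sum_{t_k\le T}\ee^{2at_k}|\tilde\eta(t_k)|^2\lesssim\ell\inv\|e\|_T^2+c_\ell .\label{aux}
\end{gather}
\end{lemma}

\emph{Proof.} Put $\zeta:=b\inv\dot\sigma$, $E:=\zeta+\ell\sigma$, $\iota:=\dot\sigma+\mu\ell\sigma$ and $Z^2:=\|\zeta\|_T^2+\ell^2\|\sigma\|_T^2$. By A3,
\[
\iota^\top E\ \ge\ \mu|\zeta|^2+\mu\ell\sigma^\top\zeta+\mu\ell^2|\sigma|^2+\ell\sigma^\top\dot\sigma\ \ge\ \frac\mu2\big(|\zeta|^2+\ell^2|\sigma|^2\big)+\frac\ell2\frac d{dt}|\sigma|^2 .
\]
For $\ell\ge4a/\mu$, integration by parts gives $\langle\iota,E\rangle_T\ge\mu Z^2/4-c_\ell$. Also $\|\iota\|_T^2\le5Z^2$ and $\|E\|_T^2\le2Z^2$. Hence $Z\lesssim\|E\|_T+c_\ell$, and
\begin{equation}\label{Eiota}
\Big\|E-\frac\mu{20}\iota\Big\|_T^2\le\|E\|_T^2-\frac{\mu^2}{80}Z^2+c_\ell\le\Big(1-\frac{\mu^2}{160}\Big)\|E\|_T^2+c_\ell .
\end{equation}
The filter $\sigma\mapsto x$, \eqref{Vz} and \eqref{eta} give
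\begin{equation}\label{xz}
\|x\|_T+\|\tilde z\|_T+\|\tilde\eta\|_T\lesssim Z/\ell+c_\ell .
\end{equation}
Since $y^{(r)}=\dot\sigma-KAx$, equations \eqref{sig} and \eqref{obs} then give $\|\dot x\|_T+\|\dot{\tilde\eta}\|_T\lesssim Z+c_\ell$ and $\|\tilde x\|_T\lesssim Z/\ell^2+c_\ell$.

Let $\bar e:=\sat_{M_0}(v)-u\sr$, so that $|\bar e|\le|e|$. For $t\ge T_0$, \eqref{sig} reads $E-\bar e=b\inv R_0-\ell K\tilde x$. Thus $\|E-\bar e\|_T\lesssim\|E\|_T/\ell+c_\ell$, and so $\|E\|_T\le(1+O(1/\ell))\|e\|_T+c_\ell$. Now
\[
\hat u-u\sr=\Big(E-\frac\mu{20}\iota\Big)-(E-\bar e).
\]
Together with \eqref{Eiota}, this bounds $\|\hat u-u\sr\|_T$ by $(1-\mu^2/320+O(1/\ell))\|e\|_T+c_\ell$, which proves \eqref{contr}.

The first part of \eqref{aux} follows from $Z\lesssim\|e\|_T+c_\ell$. For the second, the intervals $(t_k-h,t_k)$, $k\ge1$, are disjoint, and
\[
|\tilde\eta(t_k)|^2\le\int_{t_k-h}^{t_k}\big(h\inv|\tilde\eta|^2+2|\tilde\eta||\dot{\tilde\eta}|\big)dt .
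\]
Multiply by $\ee^{2at_k}$, sum over $k$, and use the Cauchy--Schwarz inequality and \eqref{xz}.\eop

\subsection{The Energy Estimate}
The next lemma is proved in the Appendix. It is the only place where A4 and the choice of the clock are used.

\begin{lemma}\label{lem:model}
For suitable $h$ and $\delta$ there are a set $\cX\subset\cH$ of unit vectors, a continuous map $\theta\sr:[2h,5h]\to\cH^{n_y}$ with $\|\theta\sr(\lambda)\|\lesssim1$, and subspaces $\mathcal E_0\subset\mathcal E_1\subset\cdots$ of $\cH$, all independent of $\ell$ and $a$, such that
\begin{equation}\label{width}
\dim\mathcal E_i\lesssim2^{iD},\qquad\dist(\phi,\mathcal E_i)\lesssim2^{-i\nu}\quad\text{for all }\phi\in\cX .
\end{equation}
If $\ell$ is large, then for each $k$ with $2kh\ge T_0$ there is $\phi_k\sr\in\cX$ with
\begin{equation}\label{mis}
\|\phi_k-\phi_k\sr\|+\sup_\lambda\big|\langle\theta\sr(\lambda),\phi_k\rangle-u\sr(w(t_k+\lambda))\big|\lesssim|\tilde\eta(t_k)| .
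\end{equation}
\end{lemma}

Let $m(t):=\langle\theta\sr(t-t_j),\phi_j\rangle-u\sr(w(t))$ with $j=j(t)$, and $m:=0$ before $\bar t_0$. By \eqref{mis} and \eqref{aux}, $\|m\|_T\lesssim\ell^{-1/2}\|e\|_T+c_\ell$. Put
\[
e_0:=e-m,\qquad e_1:=\hat u-u\sr-m,\qquad V:=\int_{2h}^{5h}\big\|P^{-1/2}(\theta(\lambda)-\theta\sr(\lambda))\big\|^2d\lambda .
\]
Just before the update \eqref{upd}, $\langle\theta(\lambda)-\theta\sr(\lambda),\phi_j\rangle=e_0$ and $\hat u-v=e_1-e_0$. By F2, the update changes the integrand of $V$ at $\lambda=t-t_j$ by
\[
\frac{2e_0^\top(e_1-e_0)}\varrho+\frac{\langle\phi_j,P\phi_j\rangle\,|e_1-e_0|^2}{\varrho^2}\ \le\ \frac{|e_1|^2-|e_0|^2}{\varrho}.
\]
After the update, $\langle\theta(\lambda)-\theta\sr(\lambda),\phi_j\rangle$ is a convex combination of $e_0$ and $e_1$. During a completed tick $k$, every $\lambda$ is updated exactly once. By F3, \eqref{Pupd} therefore increases $V$ by at most $8\kappa\int_{I_k}(|e_0|^2+|e_1|^2)\varrho\inv dt$. Since $V\ge0$ and $V(0)\lesssim1$,
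\begin{equation}\label{V}
\int_0^T\frac{Q}{\varrho}\,dt\ge-c_\ell,\qquad Q:=(1+8\kappa)|e_1|^2-(1-8\kappa)|e_0|^2 .
\end{equation}

On the other hand, $(1+8\kappa)(1-\mu_1)^2-(1-8\kappa)=-\mu_1+\mu_1^3/2$. Hence \eqref{contr} and the bound on $m$ give, for large $\ell$ and all $T$,
\begin{equation}\label{Q}
\int_0^T\ee^{2at}\Big(Q+\frac{\mu_1}2|e|^2\Big)dt\le c_\ell .
\end{equation}
This is the last condition on $\ell$.

By F1, the restriction of $\ee^{-2at}/\varrho(t)$ to $[0,T]$ is a convex combination of indicators of initial subintervals. So \eqref{Q} and \eqref{aux}, which hold for every $T$, remain valid with the weight $1/\varrho$ in place of $\ee^{2at}$. Subtracting \eqref{V} from the reweighted \eqref{Q} gives $\int_0^\infty|e|^2\varrho\inv dt\le c_\ell$. The reweighted \eqref{aux} then yields
\begin{equation}\label{energy}
\int_0^\infty\frac{|x|^2+|\dot x|^2}{\varrho}\,dt+\sum_k\frac{|\tilde\eta(t_k)|^2}{\varrho(t_k)}\le c_\ell .
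\end{equation}

\subsection{Counting the Novel Ticks}
For $\rho\in(0,1]$ let $N(\rho)$ be the number of completed ticks with $p_k\ge\rho^2$. We claim that
\begin{equation}\label{count}
N(\rho)\le c_\ell\,\rho^{-D/\nu}.
\end{equation}
At most $c_\ell$ ticks have $2kh<T_0$. Let $J$ be any finite set of the remaining ticks counted by $N(\rho)$, and let $N:=|J|$. For $k\in J$, the operator $P\inv$ at time $\bar t_k$ dominates $I+\sum_{i\in J,\,i<k}\kappa\phi_i\phi_i^*/p_i$. Adding the terms one at a time, the rank-one determinant formula gives
\[
N\log(1+\kappa)\le\log\det\Big(I+\sum_{k\in J}\frac\kappa{p_k}\phi_k\phi_k^*\Big).
\]
The sum is dominated by $\mathcal A+\mathcal A'$, where
\[
\mathcal A:=\frac2{\rho^2}\sum_{k\in J}\phi\sr_k(\phi\sr_k)^*,\qquad
\mathcal A':=\sum_{k\in J}\frac2{p_k}(\phi_k-\phi_k\sr)(\phi_k-\phi_k\sr)^* .
\]
A novel tick has $p_k\ge\varrho(t_k)/4$. Thus $\tr\mathcal A'\le c_\ell$ by \eqref{mis} and \eqref{energy}, and
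\begin{equation}\label{logdet}
N\log(1+\kappa)\le\log\det(I+\mathcal A)+c_\ell .
\end{equation}

Let $i\sr\ge0$ be an integer. Split $\cH$ into the blocks $\mathcal E_i\ominus\mathcal E_{i-1}$, $0\le i\le i\sr$, with $\mathcal E_{-1}=0$, and the block $\mathcal E_{i\sr}^\perp$. By Fischer's inequality, $\log\det(I+\mathcal A)$ is at most the sum of the same quantity over the diagonal blocks.

By \eqref{width}, the last block of $\mathcal A$ has trace $\lesssim N2^{-2i\sr\nu}/\rho^2$. Choose $i\sr$ with $2^{-i\sr\nu}$ comparable to $\rho$ and such that this trace is at most $\frac N2\log(1+\kappa)$. Block $i$ has dimension at most $n_i:=c2^{iD}$ and trace $\lesssim N2^{2(i\sr-i)\nu}$. By concavity of the logarithm, the blocks $i\le i\sr$ contribute at most
\[
\sum_{i\le i\sr}n_i\log\Big(1+c'\frac N{n_{i\sr}}2^{(i\sr-i)(2\nu+D)}\Big)\ \lesssim\ n_{i\sr}\Big(1+\log\Big(1+\frac N{n_{i\sr}}\Big)\Big),
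\]
because $n_i=2^{-(i\sr-i)D}n_{i\sr}$ and $D>0$. With $X:=N/n_{i\sr}$, \eqref{logdet} gives $X\le c_\ell(1+\log(1+X))$, so $X\le c_\ell$. Since $n_{i\sr}\lesssim\rho^{-D/\nu}$, this proves \eqref{count}.

\subsection{Asymptotic Behavior}
Before the first novel tick, $\varrho=\ee^{-2at}$. Afterwards $\varrho=8p_k\ee^{-2a(t-\bar t_k)}$, where $k$ is the latest novel tick. Only ticks with $p_k>\rho^2$ contribute to the set $\{\varrho>8\rho^2\}$. A completed one contributes a time at most $(2a)\inv\log(p_k/\rho^2)$, and an uncompleted one at most $3h$.

By F3 and $p_k\le1$, every run of uncompleted novel ticks ends with a completed tick $k$. At most $\log_2(p_k/\rho^2)$ members of the run contribute. Setting $N(\rho)=0$ for $\rho>1$, we obtain
\begin{equation}\label{rho}
\meas\{\varrho>8\rho^2\}\lesssim\log\frac1\rho+\sum_{\substack{k\text{ completed}\\p_k>\rho^2}}\log\frac{p_k}{\rho^2}
\lesssim\log\frac1\rho+\sum_{i\ge0}N(2^i\rho)\le c_\ell\,\rho^{-D/\nu}.
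\end{equation}

Over a unit of time $\varrho$ loses at most a factor $\ee^{2a}$. Hence \eqref{rho} implies $\varrho(t)\to0$. For the same reason, \eqref{energy} gives
\[
|x(t)|^2\lesssim\int_{t-1}^t(|x|^2+|\dot x|^2)\le c_\ell\,\varrho(t)\qquad(t\ge1),
\]
and the bound is immediate for $t\le1$. This is the second claim.

Finally, split $\{|y|>\vep\}$ according to whether $\varrho>8\rho^2$. By \eqref{rho}, \eqref{energy} and Chebyshev's inequality,
\[
\cT(\vep)\le c_\ell\big(\rho^{-D/\nu}+\rho^2/\vep^2\big).
\]
Take $\rho=\vep^{\nu/\beta}$. Since $\beta=\nu+D/2$, both terms equal $\vep^{-D/\beta}$. This is the third claim, and \eqref{rate} is the case $d_W=d$, $\beta=\alpha$.\eop

\section{Proof of Theorem \ref{thm:low}}\label{sec:pf2}
By transversality and compactness, there are a neighborhood $U$ of $W\cap\cS$ in $\cS$ and $\bar h>0$ such that $(p,t)\mapsto\Phi^t(p)$ is a $C^\alpha$ diffeomorphism of $U\times(-\bar h,\bar h)$ onto an open set. In particular, successive intersections of an orbit in $W$ with $\cS$ are at least $\bar h$ apart in time. Let $h_1<\min\{1,h_0,\bar h/2\}$, to be fixed below.

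For large $N$ take the solution given by Definition~\ref{def:expl}. Denote its intersections by $w_1,\dots,w_N$ and their times by $0=t_1<\dots<t_N$. Put $\rho:=cN^{-1/D}/3$. Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. Let $\chi_0$ be smooth, nonzero and supported in $(0,1/2)$, with $0\le\chi_0\le1$. With $\mathbf e$ a unit vector, define
\[
g_i(\Phi^t(p)):=c_2\,\rho^\alpha\,\chi\big((p-w_i)/\rho\big)\,\chi_0(t/h_1)\,\mathbf e ,
\]
and extend $g_i$ by zero. The supports are disjoint. So there is $c_2>0$, depending on $h_1$ but not on $N$, such that every sum of distinct $g_i$ has $C^\alpha$ norm at most $g_0$. Along the chosen solution, up to time $t_N+h_1$,
\[
g_i(w(t))=A_0\,\chi_0\big((t-t_i)/h_1\big)\,\mathbf e,\qquad A_0:=c_2\rho^\alpha .
\]

We decide in the order $i=1,\dots,N$ whether to include $g_i$ in $g$. Given the earlier decisions, compare the two closed-loop solutions with and without $g_i$, and write $\Delta$ for their differences. By Definition~\ref{def:gain}, A1 and Gronwall's lemma, they coincide up to $t_i$, and
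\[
|\Delta x|+|\Delta z|+|\Delta u|\le c_3A_0h_1\qquad\text{on }[t_i,t_i+h_1].
\]
Here $c_3$ is independent of $h_1$, $i$ and $N$, because $(z,x,u)$ stays in a fixed compact set. Let $b_i$ be the value of $b$ at $t_i$. On the same interval $b=b_i+O(h_1)$, so
\[
\Delta y^{(r)}(t)=-A_0\,\chi_0\big((t-t_i)/h_1\big)\,b_i\mathbf e+O(A_0h_1).
\]
Integrate $r$ times and use $|b_i\mathbf e|\ge\mu$. This gives $|\Delta y|\ge A_0h_1^r(c_4-c_5h_1)$ on $[t_i+3h_1/4,\,t_i+h_1]$, with $c_4>0$ and $c_5$ independent of $h_1$. Fix $h_1$ with $c_5h_1<c_4/2$.

At each time of this interval, at least one of the two solutions then has $|y|>\vep_N:=c_4A_0h_1^r/4$. One of them has this property on a set of measure at least $h_1/8$, and we make the corresponding decision. Later decisions do not affect this interval. The resulting $g$ has $\cT(\vep_N)\ge Nh_1/8$, and $\vep_N$ is a constant multiple of $N^{-\alpha/D}$. For small $\vep$, take the largest $N$ with $\vep_N\ge\vep$.\eop

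\section{Conclusion}
The trade-off between accuracy and transient length observed in \cite{BBM} has a part that no bounded regulator with finite short-time gain can avoid. Under the assumptions of Corollary~\ref{cor} this part is $\vep^{-(d-1)/\alpha}$. A Luenberger filter, a level-crossing clock and a weighted least-squares identifier attain it from error feedback alone.

The result has definite limits. The identifier differentiates noise-free records, its memory grows with time, and its kernel is tuned to $\alpha$ and $d$. The optimal order is not determined here for noisy measurements, for $\alpha\le(d+1)/2$, or for exosystems with equilibria, where the periodic clock gives only an upper bound.

\appendix[Proof of Lemma \ref{lem:model}]
We begin with an extension result in the spirit of the trace theorems of \cite{JW}. The facts on function spaces that we use are in \cite{Triebel}.

\begin{lemma}\label{lem:ext}
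Let $\Sigma$ be a compact subset of a $d'$-dimensional $C^\alpha$ submanifold of $\R^n$. Suppose that $\Sigma$ can be covered by $\lesssim\rho^{-D}$ balls of radius $\rho$ for all $\rho\le1$, where $D\le d'$. Let $0<\beta<\alpha$, or let $\beta=\alpha$ and $D=d'$. Put $S:=\beta+(n-D)/2$. There is a bounded linear map from $C^\alpha$ functions on the submanifold to $H^S(\R^n)$ that preserves the values on $\Sigma$, provided $S>n/2$.
\end{lemma}

\emph{Proof.} By a smooth partition of unity in $\R^n$, we may assume that $\Sigma$ lies in a Lipschitz graph over the first $d'$ coordinates $\xi'$. The function is then a compactly supported $C^\alpha$ function $\psi(\xi')$. Let $\psi=\sum_{i\ge0}\psi_i$ be its Littlewood--Paley decomposition. Since $\psi\in C^\alpha\cap H^\alpha$, for each $k$
\[
\|\partial^k\psi_i\|_\infty\lesssim2^{i(k-\alpha)},\qquad\|\partial^k\psi_i\|_{L^2}\lesssim2^{i(k-\alpha)}c_i,\qquad\sum_ic_i^2\lesssim1 .
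\]
Let $\chi_i$ equal $1$ on $\Sigma$, vanish outside its $2^{-i}$-neighborhood, and satisfy $|\partial^k\chi_i|\lesssim2^{ik}$. Put $\Psi_i(\xi):=\psi_i(\xi')\chi_i(\xi)$. The series $\sum_i\Psi_i$ converges uniformly and equals $\psi$ on $\Sigma$.

The support of $\chi_i$ has volume $\lesssim2^{-i(n-D)}$. If $D=d'$, the same bound holds for each of its slices $\xi'=\text{const}$. Use the first estimate on $\psi_i$ if $\beta<\alpha$, and the second if $\beta=\alpha$. In both cases
\[
\|\Psi_i\|_{H^k}\lesssim2^{i(k-S)}c_i',\qquad\sum_i(c_i')^2\lesssim1 .
\]
Apply this with $k=0$ and with an integer $k>S$. The $j$th Littlewood--Paley block of $\sum_i\Psi_i$ then has $L^2$ norm
\[
\lesssim2^{-jS}\sum_ic_i'\min\big\{2^{(j-i)S},\,2^{(i-j)(k-S)}\big\}.
\]
By Young's inequality the last sum is square summable in $j$, so $\sum_i\Psi_i\in H^S$.\eop

\smallskip
\emph{Sections.} Consider first the level-crossing clock. On $W$ the field $s$ is nonzero and tangent to $\cM$. By A4 there is $c_0>0$, uniform in $g$, with $\max_i|L_s\tau_i|\ge c_0$ on $W$. For each label $(i,l)$ let
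\[
W_{i,l}:=\{w\in W:\ \tau_i(w)=l\delta,\ |L_s\tau_i(w)|\ge c_0/2\}.
\]
The number of nonempty sets is bounded. Each $\tau(W_{i,l})$ is a compact subset of a $(d-1)$-dimensional $C^\alpha$ submanifold. By the implicit function theorem, its local graphs have size and $C^\alpha$ bounds uniform in $g$.

For small $t_*>0$, the map $(w,t)\mapsto\Phi^t(w)$ is bi-Lipschitz from $W_{i,l}\times[0,t_*]$ into $W$. Indeed, if $|\Phi^t(w)-\Phi^{t'}(w')|=\rho$, then $|\Phi^{t-t'}(w)-w'|\lesssim\rho$. Evaluating $\tau_i$ gives $|t-t'|\lesssim\rho$, and hence $|w-w'|\lesssim\rho$. Comparing packing numbers, $W_{i,l}$ and $\tau(W_{i,l})$ can be covered by $\lesssim\rho^{-(d_W-1)}=\rho^{-D}$ balls of radius $\rho$.

\emph{Ticks lie near the sections.} Let $2kh\ge T_0$ and $|t-t_k|\le h$. The increment of $\eta$ over window $k$, divided by $h$, differs from $L_s\tau(w(t))$ by $O(h)+O(1/(\ell h))$, by \eqref{small}. Choose $h$ small and $\delta:=c_0h/2$. For large $\ell$ the difference is at most $c_0/4$.

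The selected coordinate then has an increment of at least $3c_0h/4>\delta$ in modulus. So the tick has a label $(i,l)$, and $|L_s\tau_i(w(t))|\ge c_0/2$ for $|t-t_k|\le h$. Since $|\tau_i(w(t_k))-l\delta|\le|\tilde\eta(t_k)|$, there is a time $t_k\sr$ with
\begin{equation}\label{tstar}
|t_k\sr-t_k|\le2|\tilde\eta(t_k)|/c_0,\qquad w(t_k\sr)\in W_{i,l}.
\end{equation}
For the periodic clock we use the single set $W$, with label $0$, and take $t_k\sr=t_k$.

\emph{The model.} Let $\cX$ consist of the vectors $\mathcal K(\cdot,\tau(w))$, with $w$ in one of the sets above, each placed in the copy with the label of that set. For each set, apply Lemma~\ref{lem:ext} to $\tau(w)\mapsto u\sr(\Phi^\lambda(w))$. Here $d'=d-1$ for the level-crossing clock and $d'=d$ for the periodic one, so $D=d'$ exactly when $d_W=d$. Also $S=\nu+n/2$. This defines $\theta\sr(\lambda)$, whose other components are zero. It is bounded and continuous in $\lambda$, because $u\sr\circ\Phi^\lambda$ is so in $C^\alpha$.

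Let $\phi_k\sr\in\cX$ correspond to $w(t_k\sr)$. Then $\langle\theta\sr(\lambda),\phi_k\sr\rangle=u\sr(w(t_k\sr+\lambda))$. By \eqref{tstar}, $|\eta(t_k)-\tau(w(t_k\sr))|\lesssim|\tilde\eta(t_k)|$. The maps $\xi\mapsto\mathcal K(\cdot,\xi)$ and $t\mapsto u\sr(w(t))$ are Lipschitz, and \eqref{mis} follows.

\emph{The subspaces.} The space $H^{\nu+n/2}$ embeds into the H\"older--Zygmund space of order $\nu$. Hence, on a ball of radius $\rho\le1$, a function of unit norm differs uniformly by $\lesssim\rho^\nu$ from its $L^2$ projection onto the polynomials of degree at most $\lceil\nu\rceil$. The coefficients of this projection are bounded linear functionals. By duality, for every $\xi$ in the ball, $\mathcal K(\cdot,\xi)$ lies within $\lesssim\rho^\nu$ of the span of their representers.

For each $j\le i$, cover each of the sets $\tau(W_{i',l})$, or $\tau(W)$ for the periodic clock, by $\lesssim2^{jD}$ balls of radius $2^{-j}$. Let $\mathcal E_i$ be the sum of all the corresponding spans. Since $D>0$, this gives \eqref{width}.\eop

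\end{document}
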